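\documentclass[12pt]{article}
\usepackage{times,url,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill Q.E.D.\par\medskip}
\newcommand{\D}{{\cal D}}
\newcommand{\I}{{\cal I}}
\newcommand{\supp}{\mathit{support}}

\begin{document}
\title{Approximate Inverse Frequent Itemset Mining at Bounded Treewidth:
Hardness, Rounding, and Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse frequent itemset mining asks for a transaction database in which
$m$ given itemsets have prescribed supports. Wang and Wu showed that a
fractional solution can be rounded with additive error $O(m)$, and that
the problem remains {\bf NP}-hard when such an error, or a constant
error, is allowed. We determine, up to factors polynomial in $w$, how far
these results can be improved when the constraints have treewidth $w$.
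For each fixed $w$, error $(w+2)2^w$ can be achieved in polynomial time on
satisfiable instances, whatever the numbers of items, constraints, and
transactions. For each sufficiently large fixed $w$, with supports
written in binary, achieving error $c2^w/(w^4\log^2w)$ is {\bf NP}-hard,
even if only single items and pairs are constrained. Here $c>0$ is an
absolute constant. We also show, without any complexity assumption, that
for large $w$ and all $m\ge2^w$ the worst-case rounding error is
$\min\{2^{w/2}\log m,\,2^w\}$ up to a factor polynomial in $w$. Finally,
a gap version of the privacy auditing problem has the same complexity
threshold. The main tool for the lower bounds is an embedding of the
sum-check protocol into pair constraints.
\end{abstract}

\section{Introduction}
Frequent itemsets have been a standard summary of basket data since the
work of Agrawal, Imielinski, and Swami \cite{ais}. An owner who cannot
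release a data set may instead release a synthetic one with the same
summary. Calders \cite{calders} and Mielik\"ainen \cite{miel} showed that
it is {\bf NP}-hard to decide whether any data set has a given summary.

Two ways around this difficulty have been proposed. The first is to
exploit structure. Wu, Wu, Wang, and Li \cite{wwwl} decompose the items
by graph-theoretic methods and solve a small linear program on each part.
The second is to tolerate errors. Wang and Wu \cite{wangwu} allow an
additive error $O(m)$ in each of the $m$ supports, which is what they
lose in rounding a fractional solution. They prove that this problem is
{\bf NP}-complete. They also propose replacing $O(m)$ by a constant
$\gamma$, and note that the problem remains hard.

Their reduction starts from 3-colorability, which is easy on graphs that
decompose well. It therefore does not say what happens when the two
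approaches are combined. If the constraints have bounded treewidth, a
fractional solution can be found in polynomial time, and only the
rounding remains. This paper determines the cost of that rounding.

We begin with the terminology. A transaction over a finite item set $\I$
is a subset of $\I$, identified with its characteristic vector, so that
items are also $0/1$ variables. A {\em fractional database} $\mu$ gives
each transaction a nonnegative weight, and its {\em size} is the total
weight. A {\em database} is a fractional database with integer weights.
It is represented by listing its distinct transactions and their weights.
For a function $f$ on transactions let $\mu(f)=\sum_x\mu(x)f(x)$. Thus
$\supp(I,\mu)=\mu(\prod_{i\in I}x_i)$. We write $\mu(S=z)$ for the total
weight of the transactions whose restriction to $S\subseteq\I$ is $z$.
These numbers form the {\em marginal} of $\mu$ on $S$.

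An {\em instance} consists of an integer $n$ and constraints
$(I_1,s_1),\ldots,(I_m,s_m)$. A database $\D$ is
{\em $\gamma$-approximate} if its size is within $\gamma$ of $n$ and
$|\supp(I_i,\D)-s_i|\le\gamma$ for all $i$. It is {\em exact} if this
holds with $\gamma=0$. The {\em constraint graph} joins two items when
some $I_i$ contains both. An instance is {\em pairwise} if its itemsets
are precisely the vertices and the edges of this graph. A {\em tree
decomposition} is a tree of item sets, called bags, such that every
$I_i$ lies in a bag and the bags containing any one item form a nonempty
subtree. The {\em treewidth} is the least $w$ for which there is a tree
decomposition with bags of size at most $w+1$. Logarithms are to base
two.

For fixed $w$ and $\gamma$, we state the constant-error problem of
\cite{wangwu} as a promise problem.

\vskip 10pt
\noindent
GapSUPPSAT$(w,\gamma)$

\noindent
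{\it Instance}: An instance of treewidth at most $w$, in which $n$ and
the $s_i$ are nonnegative integers written in binary.

\noindent
{\it Question}: Answer yes if there is an exact database, and no if there
is no $\gamma$-approximate database.

\vskip 10pt
We show that this problem is in {\bf P} when $\gamma\ge(w+2)2^w$, and
that for large $w$ it is {\bf NP}-hard, even on pairwise instances, when
$\gamma\le c2^w/(w^4\log^2w)$. Hence for every sufficiently large
constant $\gamma$ it is
$$\begin{array}{ll}
\mbox{in {\bf P}}&\mbox{if } w\le\log\gamma-\log\log\gamma-1,\\
\mbox{{\bf NP}-hard}&\mbox{if } w\ge\log\gamma+5\log\log\gamma.
\end{array}$$

We also study rounding without regard to running time. Let $R(w,m)$ be
the least $\gamma$ with the following property. For every family of at
most $m$ itemsets of treewidth at most $w$, and every fractional database
$\mu$ of integer size, some database matches the size of $\mu$ and the
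supports of these itemsets in $\mu$ to within $\gamma$. We prove that for
all large $w$ and all $m\ge2^w$,
$$w^{-11}\min\{2^{w/2}\log m,\,2^w\}\ \le\ R(w,m)\ \le\
O(w)\cdot\min\{2^{w/2}\log m,\,2^w\}.$$
The lower bound holds for pairwise families, with $\mu$ equal to one half
of a database.

Two features of this answer may be unexpected. A bag contains only
$O(w^2)$ pairs, and yet pairs can force an error nearly as large as the
number of cells in the table of a bag. Also, one table with $2^w$ cells
can be rounded against $m$ arbitrary counting queries with error
$O(\sqrt{2^w\log m})$, by rounding the cells at random. For a tree of
tables, the factor $\sqrt{\log m}$ has to be replaced by $\log m$.

Section \ref{hardsec} proves the hardness result. Section \ref{roundsec}
gives two rounding methods and the matching lower bound. Section
\ref{privsec} treats privacy auditing. Section \ref{relsec} compares the
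results with earlier work, and Section \ref{consec} concludes.

\section{Approximations with constant error}
\label{hardsec}
We first show that pair constraints can control the count of an arbitrary
Boolean function of a bag, at a small cost in error and treewidth.

Let $G$ be a graph on some of the items. A database $\D$ is
{\em $\gamma$-close to $\mu$ on $G$} if their sizes, and their supports
on each vertex and each edge of $G$, differ by at most $\gamma$. Let $P$
be a polynomial whose monomials are $1$, vertices, and edges of $G$, and
let $\|P\|$ be the sum of the absolute values of its coefficients. Then
closeness implies
\begin{equation}
\label{poly}
|\D(P)-\mu(P)|\le\|P\|\gamma .
\end{equation}

A {\em gadget on $X$} is a graph on the item set $X$ and some new items.
Each new item has an {\em intended value}, which is a function of $X$. We
call $\mu$ {\em honest} if the new items have their intended values in
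all its transactions. Our gadgets have tree decompositions in which every
bag contains $X$. Such a decomposition can be attached by one tree edge
to any bag that contains $X$. Different gadgets always have disjoint sets
of new items.

\begin{lemma}
\label{formula}
Let $\varphi$ be a formula over $X$ with $g\ge1$ gates, each a Boolean
function of two inputs. There is a gadget on $X$, with at most $20g$ new
vertices and edges in total and with bags of size at most $|X|+7$, that
has the following property. If $\mu$ is honest and $\D$ is $\gamma$-close
to $\mu$ on the gadget, then $|\D(\varphi)-\mu(\varphi)|\le76g\gamma$.
\end{lemma}

\begin{pf}
Replace each gate of $\varphi$ by a circuit of at most five NAND gates.
For each NAND gate with inputs $u,v$ introduce an item $y$ with intended
value $1-uv$, and join $u,v,y$ to each other. The bag of a gate of
$\varphi$ consists of $X$, its two inputs, and its at most five items.
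These bags are arranged as the gates are in $\varphi$.

We use the standard quadratic penalty for a product \cite{rosenberg}. On
Boolean values, the polynomial
$$P=uv+2uy+2vy-2u-2v-3y+3$$
is $0$ if $y=1-uv$ and is at least $1$ otherwise. Since $\|P\|\le15$ and
$\mu(P)=0$, at most $15\gamma$ transactions of $\D$ violate a given NAND
gate. So the output item equals $\varphi$ in all but $75g\gamma$
transactions of $\D$. The support of the output item in $\D$ is within
$\gamma$ of $\mu(\varphi)$.
\end{pf}

Most functions of $d$ items need exponentially many gates, and Lemma
\ref{formula} then loses too much. The next lemma loses only a factor
$O(d\log^2d)$ for every function. It follows the sum-check protocol of
Lund, Fortnow, Karloff, and Nisan \cite{lfkn}. The random choices of the
verifier become the branches of the tree decomposition, so that they take
up no room in the bags.

\begin{lemma}
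\label{sumcheck}
Let $X=\{x_1,\ldots,x_d\}$ with $d\ge2$, let $k=\lceil\log(d+1)\rceil$,
and let $f:\{0,1\}^X\to\{0,1\}$. There is a gadget $G_f$ on $X$ with
$2^{O(d\log d)}$ vertices and edges, with bags of size at most $d+3k+7$,
and with an item $y_f$ of intended value $f$, that has the following
property. If $\mu$ is honest and $\D$ is $\gamma$-close to $\mu$ on
$G_f$, then $y_f\ne f(X)$ in at most $O(d\log^2d)\cdot\gamma$
transactions of $\D$.
\end{lemma}

\begin{pf}
Let $F$ be the field with $q=2^k$ elements, so that $d+1\le q\le2d$. Let
$\tilde f$ be the multilinear polynomial over $F$ that agrees with $f$ on
$\{0,1\}^d$. For each $0\le i\le d$ and $\rho\in F^i$, introduce a block
$V_\rho$ of $k$ items. We read it as an element of $F$, in a basis that
contains $1$. Its intended value is
$$\tilde f(\rho,x_{i+1},\ldots,x_d).$$
The item $y_f$ is the coordinate of $1$ in the block of the empty string.
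The intended values pass the following checks.
\begin{enumerate}
\item For $\rho\in F^i$ with $i<d$: $V_\rho=V_{\rho0}$ if $x_{i+1}=0$,
and $V_\rho=V_{\rho1}$ if $x_{i+1}=1$.
\item For $\rho\in F^i$ with $i<d$, and $r\in F\setminus\{0,1\}$:
$V_{\rho r}=(1-r)V_{\rho0}+rV_{\rho1}$.
\item For $\rho\in F^d$: $V_\rho$ equals the constant $\tilde f(\rho)$.
\end{enumerate}

The bag of $\rho$ is $X\cup V_\rho\cup V_{\rho0}\cup V_{\rho1}$, or
$X\cup V_\rho$ if $\rho\in F^d$. We join it directly to the bags of
$\rho0$ and $\rho1$. For every other $r$, we join it to the bag of
$\rho r$ through an intermediate bag
$X\cup V_{\rho0}\cup V_{\rho1}\cup V_{\rho r}$. This is a tree
decomposition, and every check reads a single bag.

Multiplication by a fixed element of $F$ is linear over the two-element
field. Hence the failure of a check is expressed by a formula with
$O(k^2)$ gates. For each of these formulas, attach the gadget of Lemma
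\ref{formula} to the bag that it reads. This completes $G_f$, and the
bounds on its size and on its bags follow. Each check fails in at most
$\beta=O(k^2)\cdot\gamma$ transactions of $\D$.

Call $V_\rho$ {\em wrong} in a transaction if it differs from the
intended value computed from that transaction's own $X$. Let $E_i$ be the
maximum, over $\rho\in F^i$, of the number of transactions of $\D$ in
which $V_\rho$ is wrong. Check 3 gives $E_d\le\beta$.

Let $i<d$, and let $\rho$ attain $E_i$. In at least $E_i-\beta$
transactions $V_\rho$ is wrong and check 1 holds. In each of them the two
affine functions
$$r\mapsto(1-r)V_{\rho0}+rV_{\rho1}
\qquad\mbox{and}\qquad
r\mapsto\tilde f(\rho,r,x_{i+2},\ldots,x_d)$$
differ at $r=x_{i+1}$, so they agree for at most one $r\in F$. By
averaging, there is an $r$ at which they differ in at least
$(1-1/q)(E_i-\beta)$ transactions. The identity in check 2 holds in all
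but $\beta$ of these (it is automatic for $r\in\{0,1\}$), and then
$V_{\rho r}$ is wrong. Therefore
$$E_i\le\beta+\frac q{q-1}(E_{i+1}+\beta)
\le\Big(1+\frac1d\Big)(E_{i+1}+2\beta).$$
It follows that $E_0\le3(2d+1)\beta$, which proves the lemma.
\end{pf}

For the rest of the paper we fix $\lambda=O(w\log^2w)$ so that the bound
in Lemma \ref{sumcheck} is at most $(\lambda-1)\gamma$ whenever $d\le w$.

Integer programs of bounded treewidth are known to be {\bf NP}-hard, by
reduction from SUBSET SUM; see, for example, \cite{go}. We need the
following form of this fact.

\begin{lemma}
\label{system}
From a SUBSET SUM instance $a_1,\ldots,a_r,\tau$ of positive integers,
one can compute in polynomial time a system of equations
\begin{equation}
\label{sys}
\sum_{v\in E}z_v=c_E\qquad(E\in{\cal E})
\end{equation}
with nonnegative integers $c_E$, such that the following hold. Each $E$
has at most three variables, and every variable occurs in some $E$. The
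sets $E$ have a tree decomposition with bags of size at most six. There
are variables $\xi_1,\ldots,\xi_r$ whose values in the nonnegative
integer solutions are precisely the $0/1$ vectors with
$\sum_ia_i\xi_i=\tau$.
\end{lemma}

\begin{pf}
Use the equations $\xi_i+\xi_i'=1$. Compute each $a_i\xi_i$ by Horner's
rule on the binary digits of $a_i$, and add it to a running total. To
double a value, copy it and add the copy. This is a straight-line program
in which each instruction assigns to a new variable $u$ the sum of a set
$S$ of at most two variables. All values are at most $A=\sum_ia_i$.
Encode the instruction, with one more new variable $\bar u$, by
$$z_u+z_{\bar u}=A,\qquad z_{\bar u}+\sum_{v\in S}z_v=A.$$
A last equation sets the total to $\tau$. At any time at most four
earlier variables are still needed: the total, $\xi_i$, the current
Horner value, and its copy. These, together with the two new variables of
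the current step, form the bags of a path decomposition.
\end{pf}

The system (\ref{sys}) tolerates no error, so we store each variable $N$
times. Lemma \ref{sumcheck} lets us force the $N$ copies to be almost all
equal. Since they are integers, their sum is then close to a multiple of
$N$. Put
$$d=w-3\lceil\log(w+1)\rceil-7,\qquad N=2^{d-1},\qquad
\gamma_w=\frac{c\,2^w}{w^4\log^2w}.$$
As $N=\Omega(2^w/w^3)$, we can fix the constant $c>0$ so that
\begin{equation}
\label{choice}
(6\lambda+17)\gamma_w<N
\end{equation}
for all large $w$.

\begin{lemma}
\label{reduction}
Fix a sufficiently large $w$. From a system as in Lemma \ref{system} one
can compute in polynomial time a pairwise instance, containing an item
$x_1$ and an item $p_v$ for each variable $v$, such that the following
hold.
\begin{enumerate}
\item[(a)] Its treewidth is at most $w$, even after the edges
$\{x_1,p_v\}$ are added.
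\item[(b)] From a nonnegative integer solution $z$ one can compute in
polynomial time an exact database $\D_z$ with $\D_z(x_1p_v)=Nz_v$ for all
$v$.
\item[(c)] If $\D$ is $\gamma$-approximate with $\gamma\le\gamma_w$, then
there is a nonnegative integer solution $z$ with
$|\D(x_1p_v)-Nz_v|\le N/3$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $U=\max_Ec_E$, and let $V$ be the number of variables. Take items
$X=\{x_1,\ldots,x_d\}$, and call their $2N$ joint values {\em addresses}.
The $N$ addresses with $x_1=1$ are {\em left} addresses, and the others
are {\em right} addresses. Fix a set $B$ of $N/2$ right addresses.

Introduce an item $p_v$ for each variable and an item $o_E$ for each
equation. For each $v$ and each set $A$ of $N/2$ left addresses, take a
new copy of the gadget $G_f$, where $f$ is the indicator function of
$A\cup B$. Denote its item $y_f$ by $y_{v,A}$, and join $y_{v,A}$ to
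$p_v$. For each equation $E$, make $\{o_E\}\cup\{p_v:v\in E\}$ a clique,
and join $o_E$ to $x_1$.

Let $n=2NUV$. The vertices and edges of the gadgets, including the items
of $X$, are assigned their supports in the honest database that has $UV$
transactions at each address. The remaining supports are prescribed as
follows, where $v$ and $v'$ are distinct members of $E$:
$$\begin{array}{llllll}
\{p_v\}:&NU,\quad&\{p_v,y_{v,A}\}:&NU/2,\quad&\{p_v,p_{v'}\}:&0,\\[3pt]
\{o_E\}:&|E|NU,\quad&\{o_E,p_v\}:&NU,\quad&\{o_E,x_1\}:&Nc_E.
\end{array}$$
For fixed $w$ this takes polynomial time.

(a) In the decomposition of Lemma \ref{system}, replace each $v$ by $p_v$
and add $X$ to every bag. For each $E$, attach the bag
$X\cup\{o_E\}\cup\{p_v:v\in E\}$ to a bag containing these $p_v$. For
each gadget of $v$, add $p_v$ to all its bags and attach it to a bag
containing $p_v$. All bags now contain $X$ and have size at most
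$d+3\lceil\log(d+1)\rceil+8\le w+1$.

(b) We have $0\le z_v\le U$. For each variable $v$ and each address,
create $U$ transactions with this address and with all gadget items at
their intended values. Select $z_v$ of them if the address is left, and
$U-z_v$ of them if it is right. Add $p_v$ and all $o_E$ with $v\in E$ to
the selected transactions. The support of $\{p_v,y_{v,A}\}$ is
$\frac N2z_v+\frac N2(U-z_v)=NU/2$, and that of $\{o_E,x_1\}$ is
$N\sum_{v\in E}z_v=Nc_E$. The other constraints are immediate.

(c) Fix $v$. Let $\alpha(a)$ be the number of transactions of $\D$ that
have address $a$ and contain $p_v$, and let
$\alpha(A)=\sum_{a\in A}\alpha(a)$. Lemma \ref{sumcheck} and the
constraint on $\{p_v,y_{v,A}\}$ give
$$|\alpha(A)+\alpha(B)-NU/2|\le\lambda\gamma$$
for every set $A$ of $N/2$ left addresses. Let $A$ consist of the $N/2$
left addresses with the largest values of $\alpha$, and let $A'$ consist
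of the other left addresses. Define $z_v=\min_{a\in A}\alpha(a)$, a
nonnegative integer. Then
$$|\D(x_1p_v)-Nz_v|\le\sum_{a\ \rm left}|\alpha(a)-z_v|
=\alpha(A)-\alpha(A')\le2\lambda\gamma,$$
which is at most $N/3$ by (\ref{choice}).

Now fix an equation $E$, and let $Q=o_E-\sum_{v\in E}p_v$. On Boolean
values,
$$Q^2=o_E+\sum_{v\in E}p_v-2\sum_{v\in E}o_Ep_v
+2\sum_{\{v,v'\}\subseteq E}p_vp_{v'},$$
where the last sum is over pairs of distinct variables. The absolute
values of the coefficients add up to at most $16$. Substituting the
prescribed supports for the monomials gives $0$. Hence
$\D(Q^2)\le16\gamma$. Since $Q$ takes integer values, $|x_1Q|\le Q^2$,
and so $|\D(x_1Q)|\le16\gamma$. With the constraint on $\{o_E,x_1\}$ we
obtain
$$N\Big|c_E-\sum_{v\in E}z_v\Big|\le\gamma+16\gamma+3\cdot2\lambda\gamma<N.$$
Both $c_E$ and the $z_v$ are integers, so the equation holds.
\end{pf}

\begin{theorem}
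\label{hard}
There is a constant $c>0$ such that, for every sufficiently large fixed
$w$ and every $0\le\gamma\le c2^w/(w^4\log^2w)$, GapSUPPSAT$(w,\gamma)$
is {\bf NP}-hard, even on pairwise instances.
\end{theorem}

\begin{pf}
Combine Lemmas \ref{system} and \ref{reduction}.
\end{pf}

As in \cite{wangwu}, the number of transactions may be exponential in the
length of the instance. This cannot be avoided in Theorem \ref{hard}
unless ${\bf P}={\bf NP}$. If $w$ is fixed and $n$ is written in unary,
dynamic programming over the at most $(n+1)^{2^{w+1}}$ integer tables of
each bag solves the exact problem in polynomial time.

\section{Generating approximate databases by rounding}
\label{roundsec}
Marginals that agree on their common items can be joined
\cite{vorobev,ak}. We use a version of this fact that keeps track of the
non-integer weights.

\begin{lemma}
\label{glue}
Let $\mu_1$ and $\mu_2$ be fractional databases over $\I_1$ and $\I_2$
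with the same marginal on $S=\I_1\cap\I_2$, and let $\mu_i$ have $f_i$
non-integer weights. Then some fractional database over $\I_1\cup\I_2$
has marginals $\mu_1$ and $\mu_2$ and at most $2(f_1+f_2)$ non-integer
weights.
\end{lemma}

\begin{pf}
For each value $z$ of $S$, partition the interval $[0,\mu_1(S=z)]$ in two
ways. The $i$-th partition represents the transactions of $\mu_i$ that
extend $z$. It lists first the integer parts of their weights and then
the nonzero fractional parts. Each piece of the common refinement
determines a transaction over $\I_1\cup\I_2$, and we add the length of
the piece to the weight of that transaction. Over all $z$ there are at
most $f_1+f_2$ non-integer endpoints. Every piece of non-integer length
has such an endpoint, and each endpoint belongs to at most two pieces.
\end{pf}

Given a tree decomposition, consider the linear program with a
nonnegative table of total $n$ for each bag. It requires the tables of
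adjacent bags to agree on their common items, and it imposes each support
constraint on a bag containing the itemset. By repeated use of Lemma
\ref{glue}, its solutions are exactly the bag marginals of the fractional
databases that satisfy the instance. We call it the {\em bag program}.

\subsection*{Method 1: splitting the error evenly}
We add the items one at a time. The error present in a cell is divided
equally between the two values of the new item, regardless of their
weights. A small admixture of uniform transactions keeps all counts
nonnegative.

\begin{lemma}
\label{method1}
Let $\mu$ be a fractional database of integer size $n$ over $t$ items,
and fix a tree decomposition with bags of size at most $w+1$. There is a
database $\D$ of size $n$, with at most $1+t2^w$ distinct transactions,
such that
$$|\supp(I,\D)-\supp(I,\mu)|\le(w+2)2^w$$
for every itemset $I$ that lies in a bag. If the bag marginals of $\mu$
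are given as rational tables, $\D$ can be computed in polynomial time.
\end{lemma}

\begin{pf}
Let $M=(w+1)2^w$. If $n\le M$, take $n$ empty transactions. Otherwise let
$\nu$ be $(1-M/n)\mu$ plus the uniform fractional database of size $M$.
Every support in $\nu$ is within $M$ of that in $\mu$.

Call an item set {\em local} if it lies in a bag. Root the decomposition,
and number the items in nondecreasing order of the depth of the highest
bag that contains them. Let $P_i$ be the set of items that precede $i$
and lie in the highest bag of $i$. Then $P_i$ is local and $|P_i|\le w$.
Every local set $S$ with last item $i$ is contained in $P_i\cup\{i\}$.
Indeed, for $j\in S$ the highest bag of $i$ lies on the path from the
highest bag of $j$ to a bag containing $S$.

We construct a database $\D$ of size $n$ over the first $i$ items, for
$i=0,\ldots,t$. Write $e_S(z)=\D(S=z)-\nu(S=z)$. We maintain
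\begin{equation}
\label{inv}
|e_S(z)|\le|S|\,2^{w-|S|}
\end{equation}
for all local $S\subseteq\{1,\ldots,i\}$ and all $z$. This is trivial for
$i=0$.

To add item $i$, let $P=P_i$, and let $\nu(x,y)$ denote the marginal of
$\nu$ on $P\cup\{i\}$, where $x\in\{0,1\}^P$ and $y\in\{0,1\}$. Let
$T(x,1)$ be an integer nearest to $\nu(x,1)+e_P(x)/2$, and let
$T(x,0)=\D(P=x)-T(x,1)$. For both values of $y$,
$$T(x,y)-\nu(x,y)=\frac12e_P(x)+\delta(x,y),\qquad|\delta(x,y)|\le\frac12.$$
Let $S=S'\cup\{i\}$ with $S'\subseteq P$. Sum this identity over the at
most $2^{w+1-|S|}$ values $x$ that extend a given value $z'$ of $S'$. The
marginals of $T$ and $\nu$ on $S$ are then seen to differ at $(z',y)$ by
at most
$$\frac12|e_{S'}(z')|+2^{w-|S|}\le(|S|-1)2^{w-|S|}+2^{w-|S|}
=|S|\,2^{w-|S|}.$$
For $S=P\cup\{i\}$ this is at most $M2^{-|S|}\le\nu(x,y)$, so $T\ge0$. We
can therefore put item $i$ into exactly $T(x,1)$ of the transactions with
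$P=x$, and (\ref{inv}) is maintained. For each $x$, at most one group of
identical transactions has to be split.

At the end, (\ref{inv}) bounds the error on a local itemset by $2^{w-1}$
relative to $\nu$, and thus by $M+2^{w-1}$ relative to $\mu$. The
construction reads only the bag marginals of $\mu$.
\end{pf}

\begin{theorem}
\label{easy}
For every fixed $w$ and every $\gamma\ge(w+2)2^w$, GapSUPPSAT$(w,\gamma)$
is solvable in polynomial time. Whenever the algorithm answers yes, it
also outputs a $\gamma$-approximate database of size exactly $n$.
\end{theorem}

\begin{pf}
For fixed $w$, a tree decomposition of width at most $w$ can be found in
linear time \cite{bodlaender}. Solve the bag program. If it is
infeasible, there is no exact database, and we answer no. Otherwise we
answer yes and apply Lemma \ref{method1}.
\end{pf}

\subsection*{Method 2: randomized rounding along short cycles}
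When $\log m$ is much smaller than $2^{w/2}$, one can do better. We apply
the dependent rounding step of Gandhi, Khuller, Parthasarathy, and
Srinivasan \cite{gkps} inside a balanced hierarchy of subtrees.

A {\em boundary node} of a subtree is a node of it that has a neighbor
outside it. A {\em cluster} is a subtree with at least one edge and at
most two boundary nodes. We use the following theorem on top trees
\cite{toptrees}. For every tree with $p\ge2$ nodes there is a binary
hierarchy of clusters, of height $O(\log p)$, whose leaves are the edges
and whose root is the whole tree. Every non-leaf cluster is the union of
its two children, and these share exactly one node.

\begin{lemma}
\label{method2}
For $w\ge1$ and $m\ge2^w$ we have $R(w,m)=O(w2^{w/2}\log m)$. The size of
the fractional database can be preserved exactly.
\end{lemma}

\begin{pf}
Let $\mu$ have integer size $n$. Discard the items that occur in no
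constraint. At most $(w+1)m$ items remain, so we may take a decomposition
with between $2$ and $(w+1)m$ nodes. Its hierarchy of clusters has
$H=O(\log m)$ levels. Put $K=2^{w+1}$.

We process the clusters from the leaves upward. For each cluster $C$ we
construct a fractional database $\mu_C$ of size $n$ over the items in its
bags. It will agree with $\mu$ on each boundary bag of $C$, and it will
have at most $4K$ non-integer weights.

If $C$ is an edge, apply Lemma \ref{glue} to the marginals of $\mu$ on
its two bags. Otherwise apply it to the fractional databases of the two
children. Their common items form the bag of the shared node. This is a
boundary node of both children, so the hypothesis of the lemma holds.
Every boundary node of $C$ is a boundary node of a child. In either case
we obtain the correct boundary marginals and at most $16K$ non-integer
weights.

To reduce this number, form a bipartite multigraph. Its two sides are the
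values of the two boundary bags, and a missing boundary bag is
represented by a single vertex. Each transaction of non-integer weight is
an edge between its two restrictions. There are at most $2K$ vertices. If
there are more than $4K$ edges, then repeated deletion of vertices of
degree at most two leaves a nonempty subgraph of minimum degree at least
three. Breadth-first search in that subgraph finds a cycle of length at
most $\ell$, where $\ell=O(\log K)=O(w)$. Two parallel edges count as a
cycle.

The cycle has even length. Add $\delta$ and $-\delta$ alternately to its
weights. The values of $\delta$ that keep every weight between its floor
and its ceiling form an interval with $0$ in its interior. Choose
$\delta$ to be one of the two endpoints, at random, with mean zero. This
step preserves the size and the boundary marginals, and it makes at least
one more weight an integer. Repeat until at most $4K$ edges remain.

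The root has no boundary, so all its edges are parallel. There we
continue until at most one edge remains. Since $n$ is an integer, none
remains, and we have a database. Every cluster takes at most $16K$ steps.

Fix a constrained itemset $I$, and a tree edge incident to a bag that
contains $I$. At most $H$ clusters of the hierarchy contain this edge.
The other clusters do not depend on them, and we condition on all random
choices made in those other clusters. Along the chain of clusters
containing the edge, joining does not change the support of $I$. Each of
the at most $16KH$ rounding steps changes it by at most $\ell$, with
conditional mean zero. By Azuma's inequality, the final error exceeds
$\ell\sqrt{32KH\ln(4m)}$ with probability at most $1/(2m)$. A union bound
over the itemsets completes the proof.
\end{pf}

\subsection*{A matching lower bound}
We now show that the better of the two methods is always optimal up to a
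polynomial in $w$. When $\log m$ is polynomial in $w$, the classical
Hadamard example of discrepancy theory suffices. Recall that the rows
$\chi$ of a Hadamard matrix satisfy
\begin{equation}
\label{had}
\max_\chi|\langle\chi,e\rangle|\ge\|e\|_2
\end{equation}
for every vector $e$, because the mean of $\langle\chi,e\rangle^2$ is
$\|e\|_2^2$.

\begin{lemma}
\label{small}
For large $w$ we have $R(w,2^w)=\Omega(2^{w/2}/w^{3/2})$.
\end{lemma}

\begin{pf}
Let $X$ have $b=w-\lceil\log w\rceil-5$ items, and let $\mu$ give weight
$1/2$ to each value of $X$. Attach the gadget of Lemma \ref{formula} for
the parity of each nonempty subset of $X$, and extend $\mu$ honestly. The
resulting graph has treewidth at most $b+6\le w$, and it has at most
$21b2^b\le2^w$ vertices and edges. Let $\D$ be $\gamma$-close to $\mu$ on
this graph, and let $e(a)=\D(X=a)-1/2$. Then $\|e\|_2\ge2^{b/2}/2$. On
the other hand, $|\langle\chi,e\rangle|\le(152b+1)\gamma$ for each
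character $\chi$ of $\{0,1\}^b$. The claim follows from (\ref{had}).
\end{pf}

For larger $m$ we make rounding errors accumulate. As in balancing games
\cite{spencer77}, the sign with which an error is added is chosen after
the error has been made: the tree has a branch for each sign. A single
long sum does not work, because the database can use its tolerance at
every step to cancel part of the error. We therefore use nested sums,
whose steps grow doubly exponentially with the level. Only $O(\log w)$
levels are needed, and each adds two items to the bags.

\begin{lemma}
\label{large}
There is a constant $C$ such that the following holds for large $w$. Let
$b=w-5\lceil\log(w+4)\rceil-10$ and $N=2^b$, and let $h\ge1$ be a power
of two with $h^2\le\sqrt N$. If $\log m\ge Cw^6h^2$, then
$$R(w,m)\ge\frac{h^2\sqrt N}{384\,w\lambda}.$$
\end{lemma}

\begin{pf}
{\it Parameters.} Let $h_0=1/2$ and $h_{j+1}=\min\{4h_j^2,h\}$, and let
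$J$ be the first index with $h_J=h$. For $j<J$ we have $4h_j=2^{2^j}$.
Hence
$$2^J\le2\log(4h)\le b+4\le w.$$
Define the integers $\ell_j=32(h_{j+1}/h_j)^2$ for $j<J$, and let
$L_0=1$ and $L_{j+1}=\ell_jL_j$. Then $L_J=32^J(2h)^2\le4w^5h^2$.

\smallskip\noindent
{\it The fractional database.} For each address $a\in\{0,1\}^b$ and each
{\em slot} $i\in\{1,\ldots,L_J\}$, there is one transaction of $\mu$ with
weight $1/2$. A set $X$ of $b$ items records the address. A
{\em register} $Z$ is a pair of items $Z^+,Z^-$, and its value is
$Z^+-Z^-$. In $\mu$ the value of each register is a function of the slot,
and $0$ is encoded by $Z^+=Z^-=0$.

We define a {\em level-$j$ unit} on an interval of $L_j$ slots. It
consists of registers whose values in $\mu$ vanish outside the interval,
and of equations among these registers. Some of the registers are called
its outputs. A level-$0$ unit has one register, which is the indicator of
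its slot and is its output.

For a level-$(j+1)$ unit, split the interval into $\ell_j$ blocks of
$L_j$ slots. We build a tree of registers, called {\em accumulators}. The
root has depth $0$ and value $0$. For each accumulator $M$ of depth
$i<\ell_j$, create a new level-$j$ unit on block $i+1$. For each output
$Z$ of that unit and each sign $\sigma\in\{-1,1\}$, give $M$ a child
$M'$, defined by the equation
\begin{equation}
\label{acc}
M'=M+\sigma Z.
\end{equation}
In $\mu$, the register $M$ vanishes outside the first $i$ blocks, so $M'$
takes values in $\{-1,0,1\}$. The outputs of the level-$(j+1)$ unit are
all the accumulators of this tree. The whole construction is one
level-$J$ unit on all the slots.

\smallskip\noindent
{\it The tests.} Partition the addresses into $h^2$ groups of size
$N/h^2$. Let $\Theta$ be the set of $\pm1$ functions on the addresses
whose restriction to each group is, up to sign, a row of a fixed Hadamard
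matrix of order $N/h^2$. Then $|\Theta|\le(2N)^{h^2}$. We use the
following Boolean functions as {\em tests}:
\begin{itemize}
\item for each equation (\ref{acc}), at every level, the indicator that
it is violated;
\item for each output $Z$ of the level-$J$ unit and each
$\theta\in\Theta$, the indicator of $\theta(X)Z=1$.
\end{itemize}
For each test $f$, attach the gadget $G_f$ on the items that $f$ reads,
and extend $\mu$ honestly. Let $G$ be the resulting graph on all the
items.

\smallskip\noindent
{\it Treewidth and size.} A level-$j$ unit has a tree decomposition with
at most $j+2$ registers in each bag, such that the registers of each
equation share a bag. This is clear for $j=0$. At level $j+1$, take a bag
$\{M\}$ for each accumulator. Attach to it the decomposition of the unit
created for $M$, if there is one, with $M$ added to every bag. For each
equation (\ref{acc}), put a bag $\{M,Z,M'\}$ between $\{M'\}$ and a bag
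of that unit containing $Z$. This proves the assertion.

Now add $X$ to all bags of the level-$J$ unit. They then have at most
$b+2J+4\le w$ items, and each test reads a single bag. By Lemma
\ref{sumcheck}, the treewidth of $G$ is at most
$$b+2J+4+3\lceil\log(w+1)\rceil+6\le w.$$

If a level-$j$ unit has $T_j$ registers, then $T_0=1$ and
$T_{j+1}\le2(2T_j)^{\ell_j}(1+T_j)$. Thus
$2T_{j+1}\le(2T_j)^{2\ell_j}$, and
$\log(2T_J)\le2^JL_J\le4w^6h^2$. There are at most $T_J(1+|\Theta|)$
tests, each with a gadget of size $2^{O(w\log w)}$. So $G$ has at most
$2^{Cw^6h^2}\le m$ vertices and edges, for a suitable constant $C$.

\smallskip\noindent
{\it Growth of the error.} Let $\D$ be $\gamma$-close to $\mu$ on $G$,
and put $\Gamma=\lambda\gamma$. By Lemma \ref{sumcheck} and the support
of $y_f$, every test $f$ satisfies $|\D(f)-\mu(f)|\le\Gamma$. Suppose,
for a contradiction, that $\Gamma<h^2\sqrt N/(384w)$. In particular,
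\begin{equation}
\label{gam}
3\Gamma\le\frac N{128\cdot2^J}.
\end{equation}
For a register $Z$ and an address $a$, let
$$e_Z(a)=\D(Z\cdot1_{X=a})-\mu(Z\cdot1_{X=a}).$$
An equation (\ref{acc}) holds throughout $\mu$. It is violated in at most
$\Gamma$ transactions of $\D$, and by at most $3$ in each. Hence
\begin{equation}
\label{pert}
\|e_{M'}-e_M-\sigma e_Z\|_1\le3\Gamma.
\end{equation}

We claim that, for each level-$j$ unit in the construction and each set
$A$ of at least $2^{j-J}N$ addresses, some output $Z$ of the unit
satisfies
\begin{equation}
\label{claim}
\sum_{a\in A}|e_Z(a)|\ge h_j|A|.
\end{equation}
For $j=0$ this holds because $e_Z(a)$ is an integer minus $1/2$.

Assume the claim for $j<J$, and suppose that it fails for a level-$(j+1)$
unit and a set $A$ with $|A|\ge2^{j+1-J}N$. Put $r=2h_{j+1}$, so that
$h_j<r\le8h_j^2$ and $\ell_j=8r^2/h_j^2$. Define
$$\phi(x)=\left\{\begin{array}{ll}
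x^2/(4r)&\mbox{if }|x|\le2r,\\
|x|-r&\mbox{otherwise,}
\end{array}\right.
\qquad
\Phi(M)=\sum_{a\in A}\phi(e_M(a)).$$
The function $\phi$ is convex and $1$-Lipschitz, and
$0\le\phi(x)\le|x|$. By our supposition, every accumulator $M$ of this
unit has
\begin{equation}
\label{cap}
0\le\Phi(M)\le\sum_{a\in A}|e_M(a)|<r|A|/2.
\end{equation}

Let $M$ have depth less than $\ell_j$, and let
$A'=\{a\in A:|e_M(a)|\le r\}$. By (\ref{cap}),
$|A'|\ge|A|/2\ge2^{j-J}N$. The induction hypothesis gives an output $Z$
of the unit created for $M$ with $\sum_{a\in A'}|e_Z(a)|\ge h_j|A'|$.
Consider
$$g(x,u)=\frac{\phi(x+u)+\phi(x-u)}2-\phi(x).$$
This function is nonnegative, and it is even and convex in $u$. If
$|x|\le r$, it equals $u^2/(4r)$ for $|u|\le r$. Taking the tangent at
$u=h_j$, we get
$$g(x,u)\ge\frac{2h_j|u|-h_j^2}{4r}
\qquad\mbox{for }|x|\le r\mbox{ and all }u.$$
Therefore
$$\sum_{a\in A}g(e_M(a),e_Z(a))\ge\frac{h_j^2|A'|}{4r}
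\ge\frac{h_j^2|A|}{8r}.$$
So for one of the two signs $\sigma$, the sum
$\sum_{a\in A}\phi(e_M(a)+\sigma e_Z(a))$ exceeds $\Phi(M)$ by at least
this amount. By (\ref{gam}),
$3\Gamma\le|A|/128\le h_j^2|A|/(16r)$. Using (\ref{pert}) and the
Lipschitz property, the corresponding child $M'$ satisfies
$$\Phi(M')\ge\Phi(M)+\frac{h_j^2|A|}{16r}.$$
Starting from the root and taking $\ell_j$ such steps, we reach an
accumulator with $\Phi\ge r|A|/2$. This contradicts (\ref{cap}) and
proves the claim.

\smallskip\noindent
{\it Detecting the error.} Apply (\ref{claim}) to the level-$J$ unit and
the set of all addresses. We obtain an output $Z$ with
$\|e_Z\|_1\ge hN$. Apply (\ref{had}) and the Cauchy--Schwarz inequality
in each group of addresses, and choose the sign in each group suitably.
This gives $\theta\in\Theta$ with
$$\langle\theta,e_Z\rangle\ge\frac{\|e_Z\|_1}{\sqrt{N/h^2}}\ge h^2\sqrt N.$$
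But $\theta(X)Z$ is the difference of the tests for $(Z,\theta)$ and
$(Z,-\theta)$, so $\langle\theta,e_Z\rangle\le2\Gamma$. This contradicts
the assumed bound on $\Gamma$.
\end{pf}

\begin{theorem}
\label{rounding}
For all sufficiently large $w$ and all $m\ge2^w$,
$$w^{-11}\min\{2^{w/2}\log m,\,2^w\}\ \le\ R(w,m)\ \le\
O(w)\cdot\min\{2^{w/2}\log m,\,2^w\}.$$
The lower bound holds for a pairwise family of itemsets and a fractional
database $\mu$ such that $2\mu$ is a database.
\end{theorem}

\begin{pf}
The upper bound follows from Lemmas \ref{method1} and \ref{method2}. If
$\log m<Cw^6$, Lemma \ref{small} gives
$R(w,m)=\Omega(w^{-7.5}2^{w/2}\log m)$. Otherwise apply Lemma
\ref{large}, with $h$ the largest power of two such that
$h^2\le\min\{(\log m)/(Cw^6),\sqrt N\}$. Then $h^2$ is at least a quarter
of this minimum. Since $N=\Omega(2^w/w^5)$ and $\lambda=O(w\log^2w)$, we
get
$$R(w,m)=\Omega\left(\min\left\{\frac{2^{w/2}\log m}{w^{10.5}\log^2w},\
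\frac{2^w}{w^7\log^2w}\right\}\right).$$
Both constructions are pairwise, and both have half-integer weights and
integer size.
\end{pf}

\section{Privacy issues}
\label{privsec}
Before releasing support constraints, an owner may wish to know whether
they confine the support of a confidential itemset to a given interval.
Wang and Wu \cite{wangwu} formalize this as the problem ApproPrivacy and
show that it is co{\bf NP}-complete. We consider the following gap
version.

\vskip 10pt
\noindent
GapPrivacy$(w,\gamma)$

\noindent
{\it Instance}: An instance of GapSUPPSAT$(w,\gamma)$, a confidential
itemset $I$, and an interval $[s,S]$. The treewidth must still be at most
$w$ when $I$ is counted among the constrained itemsets.

\noindent
{\it Question}: Answer ``disclosed'' if every $\gamma$-approximate
database $\D$ has $\supp(I,\D)\in[s,S]$. Answer ``safe'' if some exact
database $\D$ has $\supp(I,\D)\notin[s-\gamma,S+\gamma]$.

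\vskip 10pt
The owner already holds one exact database. The hardness part of the next
theorem allows for this.

\begin{theorem}
\label{privacy}
For fixed $w$ and $\gamma\ge(w+2)2^w$, GapPrivacy$(w,\gamma)$ is solvable
in polynomial time. For sufficiently large fixed $w$ and
$0\le\gamma\le c2^w/(w^4\log^2w)$, recognizing disclosure is
co{\bf NP}-hard. This holds even if the instance is pairwise, $|I|=2$,
and an exact database is part of the input.
\end{theorem}

\begin{pf}
For the algorithm, minimize and maximize the support of $I$ over the bag
program. Answer ``safe'' if it attains a value outside
$[s-\gamma,S+\gamma]$, and ``disclosed'' otherwise. Safe instances are
clearly answered correctly. Whenever the answer is ``safe'', Lemma
\ref{method1} gives a $\gamma$-approximate database in which the support
of $I$ lies outside $[s,S]$. Thus disclosed instances are also answered
correctly.

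For hardness, take a SUBSET SUM instance $a_1,\ldots,a_r,\tau$ and add
the number $a_0=\tau$. Apply Lemmas \ref{system} and \ref{reduction} to
the enlarged instance, with $N$ as in Lemma \ref{reduction}. The solution
that selects only $a_0$ yields an exact database, which we supply. Let
$I=\{x_1,p_{\xi_0}\}$ and $[s,S]=[N/2,3N/2]$. The treewidth condition
holds by Lemma \ref{reduction}(a).

If the original instance is solvable, the enlarged one has a solution
with $\xi_0=0$. By Lemma \ref{reduction}(b), some exact database gives
$I$ the support $0$, which is less than $N/2-\gamma$ by (\ref{choice}).
The answer is then ``safe''. Otherwise every solution has $\xi_0=1$. By
Lemma \ref{reduction}(c), every $\gamma$-approximate database gives $I$ a
support within $N/3$ of $N$, and the answer is ``disclosed''.
\end{pf}

\section{Related Work}
\label{relsec}
The closest work is that of Wang and Wu \cite{wangwu}, from which we take
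the approximate problem, its constant-error variant, and the auditing
question. Their $O(m)$ rounding bound can be lowered to $O(\sqrt m)$ for
arbitrary constraints, by applying Spencer's theorem \cite{spencer85} and
the rounding argument of Lov\'asz, Spencer, and Vesztergombi \cite{lsv}
to a basic solution. Discrepancy lower bounds do not carry over directly.
They concern reweighting a fixed set of transactions, while a synthetic
database may use any transactions at all. Our gadgets remove this
freedom.

The idea of writing a locally checkable proof into each record, so that
accurate two-way marginals force records to be nearly valid, is due to
Ullman and Vadhan \cite{uv}. They use it to prove cryptographic hardness
of generating private synthetic data, with no restriction on the
constraint graph. Lemma \ref{sumcheck} applies this idea to the
interactive protocol of \cite{lfkn}. That choice allows us to check any
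function of $d$ items while adding only $O(\log d)$ items to a bag.

Tree-structured marginals have a long history. Vorob'ev \cite{vorobev}
characterized the families of marginals for which local consistency
implies global consistency. Atserias and Kolaitis \cite{ak} proved the
analogue for integer tables. They also showed that exact consistency is
polynomial for each fixed acyclic schema and {\bf NP}-complete, over
unbounded domains, for each fixed cyclic one. Dobra and Fienberg
\cite{df} gave sharp cell bounds in the decomposable case. In these
tractable cases the full table of every bag is prescribed. In our problem
only some supports within a bag are prescribed, and the integer tables
must be chosen. Sullivant \cite{sullivant} found exponentially large gaps
between linear and integer programming bounds on a cell of a binary
table. There the margins must be met exactly, whereas our lower bounds
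allow an error in every constraint.

In differential privacy, McKenna, Miklau, and Sheldon \cite{mms} fit a
graphical model of small treewidth to noisy marginals and then convert it
to a table of records. They point out that this conversion must introduce
some rounding error. Theorem \ref{rounding} gives the worst case of the
best possible conversion for itemset queries, up to a polynomial in $w$.
Ghazi, Guzm\'an, Kamath, Knop, Kumar, and Manurangsi \cite{ggkkkm}
recently gave fixed-parameter algorithms for private synthetic data on
query families of bounded treewidth. The error they study includes the
cost of privacy, and must grow with the number of attributes. The error
studied here comes from integrality alone.

\section{Conclusions}
\label{consec}
For constraints of treewidth $w$, the additive error $O(m)$ in
approximate inverse frequent itemset mining can be replaced by
$O(w)\cdot\min\{2^{w/2}\log m,\,2^w\}$ when $m\ge2^w$. For large $w$, no
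rounding method improves on this by more than a polynomial in $w$, even
for pair constraints. For large fixed $w$ and supports written in binary,
the gap versions of both generation and auditing change from intractable
to polynomial at an error of $2^w$, again up to a polynomial in $w$ and
assuming ${\bf P}\ne{\bf NP}$. We have not determined the exact
polynomial factors. Our main lower bounds also depend on branching in the
tree decomposition, and we do not know whether pairwise instances of
pathwidth $w$ have the same threshold.

\begin{thebibliography}{99}

\bibitem{ais}
R.~Agrawal, T.~Imielinski, and A.~Swami.
Mining association rules between sets of items in large databases.
In {\em Proc. ACM SIGMOD}, pages 207--216, 1993.

\bibitem{toptrees}
S.~Alstrup, J.~Holm, K.~de Lichtenberg, and M.~Thorup.
Maintaining information in fully dynamic trees with top trees.
{\em ACM Transactions on Algorithms}, 1(2):243--264, 2005.

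\bibitem{ak}
A.~Atserias and P.~G. Kolaitis.
Structure and complexity of bag consistency.
arXiv:2012.12126, 2020.

\bibitem{bodlaender}
H.~L. Bodlaender.
A linear-time algorithm for finding tree-decompositions of small
treewidth.
{\em SIAM Journal on Computing}, 25(6):1305--1317, 1996.

\bibitem{calders}
T.~Calders.
Computational complexity of itemset frequency satisfiability.
In {\em Proc. ACM PODS}, 2004.

\bibitem{df}
A.~Dobra and S.~E. Fienberg.
Bounds for cell entries in contingency tables given marginal totals and
decomposable graphs.
{\em Proc. National Academy of Sciences}, 97(22):11885--11892, 2000.

\bibitem{gkps}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan.
Dependent rounding and its applications to approximation algorithms.
{\em Journal of the ACM}, 53(3):324--360, 2006.

\bibitem{go}
R.~Ganian and S.~Ordyniak.
The complexity landscape of decompositional parameters for ILP.
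{\em Artificial Intelligence}, 257:61--71, 2018.

\bibitem{ggkkkm}
B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, and P.~Manurangsi.
Fixed-parameter tractability of private synthetic data generation.
arXiv:2606.11283, 2026.

\bibitem{lsv}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi.
Discrepancy of set-systems and matrices.
{\em European Journal of Combinatorics}, 7(2):151--160, 1986.

\bibitem{lfkn}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan.
Algebraic methods for interactive proof systems.
{\em Journal of the ACM}, 39(4):859--868, 1992.

\bibitem{mms}
R.~McKenna, G.~Miklau, and D.~Sheldon.
Winning the NIST contest: a scalable and general approach to
differentially private synthetic data.
arXiv:2108.04978, 2021.

\bibitem{miel}
T.~Mielik\"ainen.
On inverse frequent set mining.
In {\em Proc. Workshop on Privacy Preserving Data Mining}, 2003.

\bibitem{rosenberg}
I.~G. Rosenberg.
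Reduction of bivalent maximization to the quadratic case.
{\em Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle},
17:71--74, 1975.

\bibitem{spencer77}
J.~Spencer.
Balancing games.
{\em Journal of Combinatorial Theory, Series B}, 23(1):68--74, 1977.

\bibitem{spencer85}
J.~Spencer.
Six standard deviations suffice.
{\em Transactions of the AMS}, 289(2):679--706, 1985.

\bibitem{sullivant}
S.~Sullivant.
Small contingency tables with large gaps.
arXiv:math/0405038, 2004.

\bibitem{uv}
J.~Ullman and S.~Vadhan.
PCPs and the hardness of generating private synthetic data.
In {\em Proc. Theory of Cryptography Conference}, 2011.

\bibitem{vorobev}
N.~N. Vorob'ev.
Consistent families of measures and their extensions.
{\em Theory of Probability and Its Applications}, 7(2):147--163, 1962.

\bibitem{wangwu}
Y.~Wang and X.~Wu.
Approximate inverse frequent itemset mining: privacy, complexity, and
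approximation.
arXiv:1207.5466, 2012. Extended abstract in {\em Proc. IEEE ICDM}, 2005.

\bibitem{wwwl}
X.~Wu, Y.~Wu, Y.~Wang, and Y.~Li.
Privacy-aware market basket data set generation: a feasible approach for
inverse frequent set mining.
In {\em Proc. SIAM International Conference on Data Mining}, 2005.

\end{thebibliography}
\end{document}
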